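# Convergence of Synchronous Reinforcement Learning with Linear Function Approximation: A Proof by Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Schoknecht and Merke gives three conditions under which a synchronous reinforcement learning algorithm with linear function approximation converges for a constant learning rate, even if the underlying linear system is singular. In this paper we prove the full theorem by following the residual instead of the parameter vector. The part of the residual that need not decay never enters the update, and the remaining part gives a geometric series. The proof uses no Jordan form, no generalised eigenspaces and no convergence theory for singular systems. It also yields the limit and the rate, and it shows that the conditions are necessary for convergence with every right-hand side.

## 1 Introduction

When a reinforcement learning (RL) algorithm such as TD(0) [10] is applied repeatedly to a fixed set of transitions, linear function approximation turns it into an iteration $w^{n+1}=(I+\alpha A)w^n+\alpha b$. This iteration may diverge [1]. If $I+\alpha A$ has spectral radius below one, a geometric series shows that it converges. However, dependent features make $A$ singular, and then one is an eigenvalue of $I+\alpha A$ for every learning rate.

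Schoknecht and Merke [9] treat this situation with a factorisation $A=C^TD$, $b=C^Tv$ and spectral conditions on the reversed product $K=DC^T$. Their proof first relates the generalised eigenspaces of $A$ to those of $K$. It then splits $w^n$, $b$ and $v$ along these spaces, replaces $A$ by an invertible matrix for one part of the iteration, and shows that the other part is stationary. Later, the same authors gave necessary and sufficient conditions for general inhomogeneous matrix iterations [8]. Wu, Greenwald and Parr [11] characterise the convergence of TD through the classical criterion for singular systems [2]: the system must be solvable and the powers of the iteration matrix must converge. Such criteria concern $A$ and $b$, so the hypotheses of [9] still have to be transferred from $K$ to $A$.

The same iteration occurs in numerical analysis. Li and Wei [7] compute generalised inverses under a half-plane condition on the spectrum of, in our notation, the restriction of $A$ to the range of $C^T$. Elfving and Hansen [4] obtain the same step size bound for tomographic reconstruction. Dong et al. [3, Proposition 2.1] characterise when this restriction is invertible.

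In this paper we avoid analysing $A$ altogether. The devices we use are known. The recursion for the residual is standard for iterative solvers [5], and matrices indexed by the data instead of the features are used for overparameterised TD in [12]. The closest precedent for our change of basis is the proof of Theorem 3.1 in [3], which discards a kernel component in parameter space by means of a block triangular form. Our contribution is to take this step in the space of residuals. There the discarded component has no effect on $w^n$, and the hypotheses of [9] apply exactly as they are stated.

## 2 A Residual Form of Synchronous RL Algorithms

Consider $m$ transitions $x_i\to z_i$ with reward vector $r$, a discount factor $\gamma$, and a value function $\varphi(x)^Tw$ with $w\in\mathbb R^F$. Let $\Phi^x$ and $\Phi^z$ have the rows $\varphi(x_i)^T$ and $\varphi(z_i)^T$, and put $\Theta=\gamma\Phi^z-\Phi^x$. The algorithms studied in [9] have the form

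$$w^{n+1}=(I+\alpha A)w^n+\alpha b,\qquad A=C^TD,\qquad b=C^Tv, \tag{1}$$

with $C,D\in\mathbb R^{k\times F}$ and $v\in\mathbb R^k$. For TD(0) one takes $C=\Phi^x$, $D=\Theta$ and $v=r$. The residual gradient algorithm [1] descends a weighted error $\frac12\|W(\Theta w+r)\|^2$ and corresponds to $D=-C=W\Theta$ and $v=Wr$. In what follows $C$, $D$ and $v$ are arbitrary, and so are the dimensions $k$ and $F$.

Define the *residual* $e^n=Dw^n+v$ and the matrix $K=DC^T$. Then

$$w^{n+1}-w^n=\alpha C^Te^n,\qquad e^{n+1}=(I+\alpha K)e^n. \tag{2}$$

The first equation restates (1), and the second follows on multiplying the first by $D$.

## 3 Convergence Results

We write $[M]$ for the column space of a matrix $M$, so that $[D^T]^\perp=\ker D$. The following is the main theorem of [9].

**Theorem 1 (Schoknecht and Merke)** *Suppose that*

*(a) every nonzero eigenvalue $\lambda\in\mathbb C$ of $K$ has $\mathrm{Re}(\lambda)<0$,*

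*(b) $\dim\ker K$ equals the multiplicity of zero as a root of $p(x)=\det(K-xI)$,*

*(c) $[C^T]\cap[D^T]^\perp=\{0\}$.*

*Let $H$ be the maximum of $|\lambda|^2/|\mathrm{Re}(\lambda)|$ over the nonzero eigenvalues of $K$. Then iteration (1) converges for every $w^0$ and every learning rate $0<\alpha<2/H$. Its limit $w^*$ may depend on $w^0$.*

If $K$ has no nonzero eigenvalue we read $2/H$ as $\infty$. If the maximum is attained at a real $\lambda$, the definition gives $H=|\lambda|$.

The proof is given in the appendix and uses each hypothesis once. By (c), the update depends on the residual only modulo $\ker K$. By (b), working modulo $\ker K$ removes the eigenvalue zero completely. By (a) and the bound on $\alpha$, what remains of the residual decays geometrically. The only analytic ingredient is that the powers of a matrix with spectral radius below one decay geometrically. This textbook fact is already needed for invertible $A$, and we include its proof as Lemma 1.

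For comparison, a proof through the general criterion [2, 11] needs that criterion and three further deductions: that the nonzero eigenvalues of $A$ are eigenvalues of $K$, that $\ker A^2=\ker A$, and that $b\in[A]$. A shorter proof can be assembled from the viewpoint of [3, 7] by restricting $A$ to $[C^T]$. It still has to convert (b) into $\ker K^2=\ker K$, show that the restriction is invertible, and transfer its eigenvalues to $K$. None of these steps occurs in our proof.

The argument also shows that $w^*$ does not depend on $\alpha$, and that $\|w^n-w^*\|=O(\theta^n)$ for every $\theta>\max_{\lambda\ne0}|1+\alpha\lambda|$. Read backwards, it gives a converse.

**Proposition 1** *Fix $C$, $D$ and $\alpha>0$. If iteration (1), started at $w^0=0$, converges for every $v\in\mathbb R^k$, then (a), (b) and (c) hold and $\alpha<2/H$.*

Thus the hypotheses of Theorem 1 describe exactly the algorithms that converge for all $v$. The related question of when a TD fixed point exists for all rewards is answered in [11].

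## 4 Baird's Counterexample in Residual Form

We illustrate the method on TD(0) for the version of Baird's example [1] considered in [9]. There are seven states, each with one transition to the seventh. In terms of the unit vectors $u_0,\dots,u_7$ of $\mathbb R^8$, the feature matrix $\Phi$ has the rows $(u_0+2u_i)^T$ for $i=1,\dots,6$ and $(2u_0+u_7)^T$. Let $Z\in\mathbb R^{7\times7}$ have ones in its last column and zeros elsewhere, and let $0\le\gamma<1$. Then

$$C=\Phi,\qquad D=(\gamma Z-I)\Phi,\qquad K=(\gamma Z-I)\Phi\Phi^T.$$

The $8\times8$ matrix $A$ is singular. In contrast, $K$ is invertible, because $Z^2=Z$ and $\Phi$ has independent rows. Hence (b) and (c) hold, and passing to the residual has already removed the singularity.

On the five-dimensional space of vectors with last entry zero and entry sum zero, $K$ acts as $-4I$. On the vectors $(s,\dots,s,t)^T$ it acts on $(s,t)^T$ by

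$$\begin{pmatrix}12\gamma-10&5\gamma-2\\12\gamma-12&5\gamma-5\end{pmatrix}.$$

This matrix has determinant $26(1-\gamma)>0$ and trace $17\gamma-15$. So (a) holds exactly for $\gamma<15/17\approx0.882$, in agreement with the values $0.88$ and $0.89$ reported in [9].

By (2) the increments depend on $w^0$ and $v$ only through $e^0$. Since $D$ is onto, varying $w^0$ produces every $e^0$. Therefore, for any fixed rewards, Theorem 1 and Proposition 1 show that TD(0) converges from all initial values if and only if $\gamma<15/17$ and the learning rate $\alpha>0$ is below $2/H$.

## 5 Conclusions

We have proved the convergence theorem of Schoknecht and Merke under its original hypotheses and for its whole range of learning rates. After passing to the residual, one change of basis reduces the iteration to a geometric series, whether or not $A$ is singular. The same reduction gives the limit, the rate, and the necessity of the hypotheses for convergence with arbitrary $v$.

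## Appendix

The following lemma and its proof are standard [6, Section 5.6]. We use the maximum absolute row sum norm.

**Lemma 1** *If all eigenvalues of a square matrix $M$ have modulus less than $\theta$, then $\|M^n\|=O(\theta^n)$.*

**Proof:** Over $\mathbb C$ the matrix $M$ is similar to an upper triangular matrix. A further similarity by $\mathrm{diag}(\varepsilon,\varepsilon^2,\dots)$ multiplies entry $(i,j)$ by $\varepsilon^{j-i}$. For small $\varepsilon>0$ this gives $M=QTQ^{-1}$ with $\|T\|\le\theta$. Hence $\|M^n\|\le\|Q\|\,\|Q^{-1}\|\,\theta^n$. $\square$

**Proof of Theorem 1:** If $Kx=0$, then $C^Tx\in[C^T]\cap\ker D$, so $C^Tx=0$ by (c). Extend a basis of $\ker K$ in any way to a basis of $\mathbb R^k$, and let $S$ have these vectors as its columns. Both $K$ and $C^T$ annihilate the first $d=\dim\ker K$ of them, so we can write

$$S^{-1}KS=\begin{pmatrix}0&*\\0&G\end{pmatrix},\qquad C^TS=\begin{pmatrix}0&B\end{pmatrix},\qquad S^{-1}e^n=\begin{pmatrix}*\\y^n\end{pmatrix}, \tag{3}$$

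where empty blocks are allowed. Equations (2) give $w^{n+1}-w^n=\alpha By^n$ and $y^{n+1}=(I+\alpha G)y^n$. Hence

$$w^{n+1}-w^n=\alpha B(I+\alpha G)^ny^0. \tag{4}$$

Since $p(x)=(-x)^d\det(G-xI)$, assumption (b) says that the eigenvalues of $G$ are the nonzero eigenvalues of $K$. By (a) and $0<\alpha<2/H$, each of them satisfies

$$|1+\alpha\lambda|^2=1+\alpha\left(2\,\mathrm{Re}(\lambda)+\alpha|\lambda|^2\right)<1. \tag{5}$$

By Lemma 1 the increments (4) are $O(\theta^n)$ for some $\theta<1$, so $w^n$ converges. Adding $u\in\ker D$ to $w^0$ adds $u$ to every iterate, so the limit may depend on $w^0$. $\square$

Summing (4) gives $w^*=w^0-BG^{-1}y^0$, which does not involve $\alpha$. Applying Lemma 1 to the tail of this sum gives the rate stated in Section 3.

**Proof of Proposition 1:** Here $e^0=v$. If $Kv=0$, then (2) gives $w^n=n\alpha C^Tv$, and convergence forces $C^Tv=0$. Thus $\ker K=\ker C^T$, which is (c). Consequently (3) and (4) hold, and $B$ is injective.

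The increments (4) tend to zero for every $y^0$, so $(I+\alpha G)^n\to0$. Every eigenvalue $\lambda$ of $G$ therefore satisfies (5). In particular $\lambda\ne0$, and $p(x)=(-x)^d\det(G-xI)$ gives (b). Finally, (5) implies $\mathrm{Re}(\lambda)<0$ and $\alpha<2|\mathrm{Re}(\lambda)|/|\lambda|^2$ for every nonzero eigenvalue of $K$. These are (a) and $\alpha<2/H$. $\square$
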